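# A Short Proof of Global Convergence for a Spectral Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Jiang proved that their spectral conjugate descent method satisfies $\liminf_{k\to\infty}\|g_k\|=0$ under the strong Wolfe line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof based on a one-step inequality for a nonnegative potential. It uses neither the Zoutendijk condition nor any other series. It needs only the ordinary Wolfe conditions, and it bounds $\|g_k\|^2$, for infinitely many $k$, by a constant times the remaining decrease of the objective. A separate argument shows that, for a continuously differentiable objective with a bounded initial level set, $\liminf_{k\to\infty}\|g_k\|=0$ holds under the Wolfe conditions without the Lipschitz assumption.

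## 1. Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard choice for large instances of the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. Write $g=\nabla f$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

where $d_k$ combines $-g_k$ with the previous direction. Classical choices give the Fletcher–Reeves (FR) [1], conjugate descent (CD) [2] and Dai–Yuan [3] methods. The step-size $\alpha_k>0$ satisfies the *Wolfe conditions*, with fixed $0<\delta<\sigma<1$, if

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.3}$$

The *strong Wolfe conditions* replace the second inequality by $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$, and so imply (1.3).

Spectral methods also rescale the gradient term. This idea comes from Barzilai and Borwein [4] and was brought to conjugate gradient methods by Birgin and Martínez [5]. Zhang, Zhou and Li [6] found a scaling that makes every FR direction a descent direction. The spectral conjugate descent (SCD) method of Liu and Jiang [7] takes

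$$d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.4}$$

with

$$\theta_k=1-\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad
\beta_k=\begin{cases}-\dfrac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},& g_k^Td_{k-1}\le0,\\[2mm] 0,& g_k^Td_{k-1}>0.\end{cases} \tag{1.5}$$

We call the second case a *restart*. Their main theorem [7, Theorem 2.7] states that $\liminf\|g_k\|=0$ under the strong Wolfe conditions and Assumption 2.1 below.

Their proof has the form of Dai and Yuan's [3], which is the simplest earlier argument known to us. One supposes that the gradients stay away from zero and sums a recurrence for $\|d_k\|^2/(g_k^Td_k)^2$. Comparison with the harmonic series then contradicts Zoutendijk's condition [8], which requires its own proof. Similar series comparisons underlie the FR theorems of Powell [9] and Al-Baali [10], and the recent general theorem of Lucambio Pérez and Prudente [11, Theorem 4.3].

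In this paper we follow instead the single nonnegative quantity

$$\bigl(f(x_k)-f_*\bigr)\,\frac{\|d_k\|^2}{(g_k^Td_k)^2},\qquad f_*=\lim_{j\to\infty}f(x_j).$$

Under the same assumptions, it drops by a fixed amount at each step unless the new gradient is small. Hence small gradients occur infinitely often.

The two elementary estimates used along the way are known, and both are proved here. Inequality (2.3) is the recurrence of [3, 7]. We derive it by projecting the previous direction orthogonally to the gradient, a device that is implicit in [6] and explicit in Cheng [12]. Inequality (2.7) is the usual bound on the decrease in one Wolfe step. Our contribution is to combine them through the potential above, which we have not seen used for these methods. Weighted function gaps are familiar potentials in convex optimization [13], and the closing step is in the spirit of Kummer's test for series.

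Section 2 contains the complete proof. Section 3 compares it with the earlier one and gives an extension to non-Lipschitz gradients.

## 2. Global Convergence Analysis

The hypotheses and the algorithm are those of [7].

**Assumption 2.1.** (i) The set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.

(ii) There are a neighborhood $N$ of $\Omega$ and a constant $L>0$ such that

$$\|g(x)-g(y)\|\le L\|x-y\|\qquad(x,y\in N). \tag{2.1}$$

**Algorithm 2.2 (SCD method).** Choose $x_1\in\mathbb R^n$ and $\varepsilon\ge0$. For $k=1,2,\dots$, do the following.

*Step 1.* Stop if $\|g_k\|\le\varepsilon$.

*Step 2.* Form $d_k$ from (1.4) and (1.5).

*Step 3.* Select $\alpha_k>0$ by a line search and obtain $x_{k+1}$ from (1.2).

Throughout, we consider a run that does not stop, so $g_k\ne0$ for every $k$. The first result does not depend on the line search.

**Theorem 2.3.** *The directions of Algorithm 2.2 are well defined and satisfy $g_k^Td_k\le-\|g_k\|^2$. The normalized directions*

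$$u_k=\frac{d_k}{-g_k^Td_k},\qquad\text{for which}\quad g_k^Tu_k=-1, \tag{2.2}$$

*satisfy*

$$\|u_k\|^2\le\|u_{k-1}\|^2+\frac1{\|g_k\|^2}\qquad(k\ge2). \tag{2.3}$$

*Proof.* We have $g_1^Td_1=-\|g_1\|^2$. Suppose that $g_{k-1}^Td_{k-1}<0$, so that $\theta_k=1+g_k^Tu_{k-1}$.

At a restart, $d_k=-\theta_kg_k$ with $\theta_k>1$. Thus $u_k=-g_k/\|g_k\|^2$, and both claims hold. Otherwise,

$$\frac{d_k}{\|g_k\|^2}=u_{k-1}-\theta_k\frac{g_k}{\|g_k\|^2}=P_ku_{k-1}-\frac{g_k}{\|g_k\|^2}, \tag{2.4}$$

where $P_k=I-g_kg_k^T/\|g_k\|^2$ is the orthogonal projection onto $g_k^\perp$. Hence $g_k^Td_k=-\|g_k\|^2$, the vector in (2.4) is $u_k$, and Pythagoras' theorem gives (2.3). ∎

**Remark 2.4.** The descent inequality is printed with a strict sign in [7]. The weak sign is the correct one, since equality holds for $k=1$ and whenever there is no restart.

We can now prove the main theorem.

**Theorem 2.5.** *Let Assumption 2.1 hold, and let the step-sizes in Algorithm 2.2 satisfy the strong Wolfe conditions, or merely (1.3). Then $f(x_k)$ decreases to a finite limit $f_*$, and*

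$$\|g_k\|^2\le\frac{2L}{\delta(1-\sigma)}\bigl(f(x_k)-f_*\bigr)\quad\text{for infinitely many }k. \tag{2.5}$$

*In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By descent and (1.3), the values $f(x_k)$ decrease. The iterates therefore lie in the compact set $\Omega$, so $f_*$ is finite and $e_k=f(x_k)-f_*$ decreases to $0$.

Write $x_{k+1}-x_k=\lambda_ku_k$, where $\lambda_k=-\alpha_kg_k^Td_k>0$. Then (1.3) reads

$$\delta\lambda_k\le e_k-e_{k+1},\qquad g_{k+1}^Tu_k\ge-\sigma. \tag{2.6}$$

Together with (2.1) and (2.2), this gives

$$1-\sigma\le(g_{k+1}-g_k)^Tu_k\le L\lambda_k\|u_k\|^2\le\frac L\delta\,(e_k-e_{k+1})\|u_k\|^2. \tag{2.7}$$

In other words, $e_{k+1}\|u_k\|^2\le e_k\|u_k\|^2-c$ with $c=\delta(1-\sigma)/L$. By (2.3),

$$e_{k+1}\|u_{k+1}\|^2\le e_k\|u_k\|^2-c+\frac{e_{k+1}}{\|g_{k+1}\|^2}. \tag{2.8}$$

The nonnegative sequence $e_k\|u_k\|^2$ cannot drop by $c/2$ or more at every step from some index on. Hence $e_{k+1}/\|g_{k+1}\|^2>c/2$ infinitely often, which proves (2.5). Since $e_k\to0$, the last assertion follows. ∎

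## 3. Comparison and Extension

The algorithm is unchanged, so we refer to [7] for numerical experiments. Table 1 compares the two proofs.

**Table 1.** The steps of the two proofs.

| Task | Proof in [7] | Section 2 |
|---|---|---|
| Descent and the recurrence | Prove descent, derive a ratio bound for $\beta_k$, square the update, divide, and complete a square | Read both from the decomposition (2.4) |
| Use of the line search | Quote Zoutendijk's lemma, whose proof is (2.7) followed by a summation | Use (2.7) for one step |
| Conclusion | Assume $\Vert g_k\Vert\ge r$, sum the recurrence, invert, and compare with the harmonic series | Observe that the potential in (2.8) is nonnegative |
| Result | $\liminf\Vert g_k\Vert=0$ | The same, together with the bound (2.5) |

The decomposition (2.4) also lets us remove the Lipschitz assumption, at the cost of a longer argument and of the bound (2.5). Section 2 does not depend on this extension. Li, Ni and Zhang [14] remove that assumption for a different method, whose directions are forced to satisfy a uniform angle condition. Here we use instead the idea of Novikoff's perceptron proof [15]: a vector whose norm grows at most like $\sqrt k$ cannot advance steadily in one direction for too long.

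**Theorem 3.1.** *Let $f$ be continuously differentiable on $\mathbb R^n$, let Assumption 2.1(i) hold, and let the step-sizes in Algorithm 2.2 satisfy (1.3). Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Theorem 2.3, the inequalities (2.6) and the limit $e_k\to0$ did not use (2.1). If the conclusion fails, there is $r>0$ with $\|g_k\|\ge r$ for all $k$. Since $\|u_1\|=1/\|g_1\|$, inequality (2.3) gives $\|u_k\|\le\sqrt k/r$.

On the compact set $\Omega$, the gradient is uniformly continuous and its norm is bounded by some $G$. Choose $\eta>0$ so that $\|x_i-x_j\|\le\eta$ implies $\|g_i-g_j\|<(1-\sigma)r$. By the Cauchy–Schwarz inequality,

$$g_i^Tg_j>\sigma\|g_j\|^2\qquad\text{whenever }\|x_i-x_j\|\le\eta. \tag{3.1}$$

Fix a positive integer $A$ so large that $B=\sqrt{2A}/r$ satisfies $GB<\sigma(1-\sigma)A$. Then choose a positive integer $m$ so large that $K=Am^2$ satisfies $Be_K\le\delta\eta$. For $k\le2K$ we have $\|u_k\|\le Bm$, so (2.6) yields

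$$\sum_{k=K}^{2K-1}\|x_{k+1}-x_k\|\le\frac{Bm\,e_K}{\delta}\le m\eta.$$

Divide these $K$ steps into $m$ blocks of $p=Am$ consecutive steps. Some block $x_i,\dots,x_{i+p}$ has path length at most $\eta$, so (3.1) applies to any two of its points.

Let $i<j<i+p$. A restart at $j$ would give $g_{j+1}^Tu_j=-g_{j+1}^Tg_j/\|g_j\|^2<-\sigma$, contrary to (2.6). Thus (2.4) applies at $j$, with $\theta_j=1+g_j^Tu_{j-1}\ge1-\sigma$, and

$$g_i^Tu_j=g_i^Tu_{j-1}-\theta_j\frac{g_i^Tg_j}{\|g_j\|^2}\le g_i^Tu_{j-1}-\sigma(1-\sigma).$$

Starting from $g_i^Tu_i=-1\le-\sigma(1-\sigma)$, we obtain

$$\sigma(1-\sigma)Am\le-g_i^Tu_{i+p-1}\le GBm,$$

which contradicts the choice of $A$. ∎
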